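# Localization with Unknown Site-Dependent Neighborhoods for High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies covariance estimation when each site has its own unknown neighborhood, taken from a known family of shapes, and the covariance is concentrated on pairs of mutual neighbors. The shapes may change arbitrarily from site to site. The data are Gaussian or, more generally, linear in independent sub-Gaussian variables. For lattice families that contain the boxes, have bounded VC dimension and consist of shapes with boundedly many connected pieces, we determine the minimax rate under the spectral norm. It equals the worst-case rate with known neighborhoods, and one data-driven localization estimator attains it without knowing the decay function. Every deterministic localization can be polynomially slower. For arbitrary families of bounded VC dimension, the same upper bound holds up to a factor $(\log\log p)^3$ on the term $(\log p)/n$. The estimator requires an exhaustive search. For connected convex planar neighborhoods with known decay, a semidefinite program attains the rate up to logarithmic factors.

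*MSC:* Primary 62H12; secondary 62C20, 60B20.
*Keywords:* Covariance matrix estimation, localization, minimax rate, tensor data, VC dimension.

## 1. Introduction

Two theories describe the estimation of a large covariance matrix whose rows have few important entries. If the positions of these entries are known, as for bandable matrices, keeping $k$ entries per row costs $(k+\log p)/n$ in squared spectral norm (Cai, Zhang and Zhou, 2010, sharpening Bickel and Levina, 2008). If nothing is known about the positions, the cost is $k^2(\log p)/n$ (Cai and Zhou, 2012).

Sun, Chen and Qiu (2026) extended the first theory to tensor data, motivated by the salinity field of an ocean eddy. Their localization estimator uses the same axis-parallel window at every grid point. In a rotating flow, however, one expects the direction and the reach of the dependence to change from place to place, and neither is known in advance. Data assimilation has long used adaptive localization for such reasons; see Popov and Sandu (2019). This raises a basic question: what does it cost to learn a separate window for each of the $p$ sites?

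Existing results do not answer it. Cai and Yuan (2012, 2016) adapt to the decay rate in a known geometry. Huang, Ing and Tsay (2026) select one bandwidth optimally, and they also discuss a Goldenshluger–Lepski rule of Sun et al. for the multi-bandable class. Bien (2019) allows each vertex of a known graph its own radius and obtains Frobenius norm bounds. Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) treat an arbitrary fixed mask, and the latter authors name data-dependent masks as a challenge.

We show that, for geometric families of windows, learning the windows costs only a constant factor. Such families include connected boxes, ellipsoids and annular sectors of any position and orientation, as well as unions of a bounded number of them. Suppose that the data are linear in independent sub-Gaussian variables, and that the part of each row outside mutual neighborhoods of size $k$ has $\ell_1$ norm at most $\tau(k)$. Then the squared spectral risk of our estimator is at most a constant times
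$$
\min_k\{\tau^2(k)+k/n\}+(\log p)/n .
$$
When the family contains the boxes, this rate, capped at one, is minimax optimal. For $\tau(k)=k^{-\alpha}$ its first term is $n^{-2\alpha/(2\alpha+1)}$. In contrast, on a large $d$-order lattice with sheared boxes allowed, no deterministic localization does better than $n^{-2\alpha/(2\alpha+d)}$.

For a general family of VC dimension $v\le k$, our bound on the cost of keeping $k$ entries per row is
$$
\{vk+v^2\log(ep)\log^3(ek/v)\}/n .
$$
At $v=k$ this is the sparse rate. At $v=1$ it is the bandable rate, apart from the last logarithmic factor. The two theories are thus the extreme cases of one inequality.

The main step is to bound the spectral norm of a Gaussian matrix simultaneously over exponentially many masks. For a single mask the sharp bound is due to Bandeira and van Handel (2016). Our proof chains with Shannon entropy, an idea found in Asadi, Abbe and Verdú (2018) and Liu (2025). It describes a mask through a small sample of its rows and columns, in the spirit of Kleitman and Winston (1982). The key observation is that the sampled rows supply a learning sample for every column, and conversely.

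Section 2 gives the setting. Section 3 introduces the covariance class and the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material (SM) that follows.

## 2. Preliminaries

Write $[p]=\{1,\dots,p\}$ and $L=\log(ep)$. For a matrix $A$, let $\|A\|$ and $\|A\|_F$ be the spectral and Frobenius norms, and let $|A|$ be the entrywise absolute value. The entrywise product is $\circ$, and $J$ is the matrix of ones. Positive constants $c,C$ may change from line to line.

We observe i.i.d. vectors $X_1,\dots,X_n\in\mathbb R^p$, where $n,p\ge2$. Their covariance matrix is $\Sigma=[\sigma_{ij}]$, and
$$
S_n=\frac1{n-1}\sum_{t=1}^n(X_t-\bar X)(X_t-\bar X)^{\mathsf T}.
$$
The coordinates are called sites. For tensor data they form the *full lattice* $[p_1]\times\dots\times[p_d]$. Two lattice sites are adjacent if their $\ell_\infty$ distance is one, and connectedness refers to this adjacency.

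**Assumption 1.** $X_t=\mu+\Gamma\xi_t$, where $\Gamma\Gamma^{\mathsf T}=\Sigma$ and $\|\Sigma\|\le\epsilon^{-1}$ for some $0<\epsilon\le1/2$. The entries of $\xi_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

This covers Gaussian data. It is stronger than the sub-Gaussian vector condition of Sun, Chen and Qiu (2026).

Their multi-bandable class bounds by $\tau(\mathbf k)$ the absolute row sums outside the box with half-widths $\mathbf k=(k_1,\dots,k_d)$ centered at each site. Their upper bound is of order
$$
\min_{\mathbf k}\{\tau^2(\mathbf k)+k_1\cdots k_d/n\}+(\log p)/n, \tag{2.1}
$$
and they prove a matching lower bound for polynomial decay.

To measure the richness of a family of windows, we use its VC dimension. This is the largest size of a set $T$ such that every subset of $T$ equals $T\cap F$ for some member $F$. It is bounded for shapes in $\mathbb R^d$ defined by a bounded number of polynomial inequalities of bounded degree.

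## 3. Methodology

### 3.1. Locally Bandable Covariance Class

Each site $i$ has a known family $\mathcal F_i$ of candidate neighborhoods $F\subseteq[p]$, with $\{i\}\in\mathcal F_i$. Let $\mathcal F_{i,k}$ consist of its members of size at most $k$, and put
$$
v_k=\max\{1,\max_i\mathrm{VC}(\mathcal F_{i,k})\}\le k .
$$
Let $\mathcal M_k$ be the set of all masks
$$
M_{ij}=\mathbb I\{j\in F_i\text{ and }i\in F_j\},\qquad F_1\in\mathcal F_{1,k},\dots,F_p\in\mathcal F_{p,k}. \tag{3.1}
$$
Thus an entry is kept when each of its two sites lies in the neighborhood of the other. For a non-increasing function $\tau:[p]\to[0,\infty)$, the *locally bandable class* is
$$
\mathcal U(\mathcal F,\tau,\epsilon)=\Big\{\Sigma:\ 0\preceq\Sigma\preceq\epsilon^{-1}I,\ \ \min_{M\in\mathcal M_k}\max_i\sum_j(1-M_{ij})|\sigma_{ij}|\le\tau(k)\text{ for all }k\Big\}.
$$
The neighborhoods need not be related across sites or across values of $k$.

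There is a sufficient condition that involves one row at a time. Suppose that for every $i$ and $k$ some $F_i\in\mathcal F_{i,k}$ satisfies
$$
|\sigma_{ij}|\le c_0k^{-\alpha-1}\quad\text{for all }j\notin F_i, \tag{3.2}
$$
where $\alpha>0$. By symmetry of $\Sigma$, every entry removed by (3.1) is at most $c_0k^{-\alpha-1}$ in absolute value. Also, the $(h+1)$th largest absolute entry of any row is at most $c_0h^{-\alpha-1}$. Summing shows that the decay condition holds with $\tau(k)=c_0(2+1/\alpha)k^{-\alpha}$.

We call a family *geometric* if it satisfies the following assumption.

**Assumption 2.** The sites are distinct points of $\mathbb Z^d$. There are fixed positive integers $v$ and $r$ such that $v_k\le v$ for all $k$, and every candidate $F$ is a union of at most $r$ sets of $\ell_\infty$ diameter at most $|F|^r$.

The last condition holds whenever $F$ has at most $r$ connected components. The components may be arbitrarily far from the site and from one another.

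### 3.2. Adaptive Localization Estimator

Define the seminorm $\|A\|_{(k)}=\max_{M\in\mathcal M_k}\|M\circ A\|$, and set
$$
\omega_k^2=\begin{cases}k+L&\text{under Assumption 2},\\ v_kk+v_k^2L\log^3(ek/v_k)&\text{for a general family.}\end{cases} \tag{3.3}
$$
Let $\eta_k=\kappa\omega_k/\sqrt n$ for a constant $\kappa$, and let $\mathcal K=\{k\in[p]:\omega_k^2\le n\}$. Following the comparison principle of Goldenshluger and Lepski (2011), choose $(\hat k,\hat M)$ to minimize
$$
\mathrm{crit}(k,M)=\max_{h\in\mathcal K}\big\{\|(J-M)\circ S_n\|_{(h)}-\eta_h\big\}_++\eta_k \tag{3.4}
$$
over $k\in\mathcal K$ and $M\in\mathcal M_k$. The first term measures how much signal another admissible mask can find among the entries that $M$ discards.

The estimator $\hat\Sigma$ is $\hat M\circ S_n$ with its eigenvalues clipped to $[0,\epsilon^{-1}]$. If $\mathcal K$ is empty, set $\hat\Sigma=0$. The estimator is positive semidefinite and does not use $\tau$.

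## 4. Theoretical Results

We begin with the random matrix inequality on which the analysis rests. Throughout, $Z$ is a $p\times p$ matrix of independent standard normal variables.

**Theorem 1.** *Let $1\le v\le k$. For $i,j\in[p]$, let $\mathcal F_i$ and $\mathcal G_j$ be nonempty families of subsets of $[p]$, each with VC dimension at most $v$ and members of size at most $k$. Let $\mathcal M$ consist of all masks $M_{ij}=\mathbb I\{j\in F_i,\ i\in G_j\}$ with $F_i\in\mathcal F_i$ and $G_j\in\mathcal G_j$. Then, for a universal constant $C$,*
$$
\mathbb E\max_{M\in\mathcal M}\|M\circ Z\|\le C\big\{\sqrt{vk}+v\sqrt L\,\log^{3/2}(ek/v)\big\}.
$$

The number of masks can be exponential in $p$, so a union bound over them does not suffice. It also matters that both rows and columns are restricted. Suppose that each row could choose any single column, with each column used at most $k$ times. Selecting the $k$ largest entries of one column would then give a norm of order $\sqrt{k\log(ep/k)}$.

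The next lemma removes the extra logarithm for geometric families.

**Lemma 1.** *Under Assumption 2, $\mathbb E\|Z\|_{(k)}\le C\sqrt{k+L}$, where $C$ depends only on $d,v,r$.*

The following lemma transfers these bounds to the sample covariance.

**Lemma 2.** *Let $\mathcal M$ be as in Theorem 1, and write $\|A\|_{\mathcal M}=\max_{M\in\mathcal M}\|M\circ A\|$. Under Assumption 1, for every deterministic $0$–$1$ matrix $P$ and every $\beta\ge2$,*
$$
\big(\mathbb E\|P\circ(S_n-\Sigma)\|_{\mathcal M}^\beta\big)^{1/\beta}\le \frac Cn\big(\mathbb E\|Z\|_{\mathcal M}+\sqrt\beta\big)\big(\sqrt n+\sqrt{k+vL+\beta}\big),
$$
*where $C$ depends only on $K$ and $\epsilon$.*

Put $\varepsilon_{n,p}=\min_{k\in[p]}\{\tau^2(k)+k/n\}$.

**Theorem 2.** *Under Assumption 1, for a sufficiently large constant $\kappa$,*
$$
\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\min_{k\in[p]}\min_{M\in\mathcal M_k}\Big\{\big\|(J-M)\circ|\Sigma|\big\|^2+\frac{\omega_k^2}n\Big\}. \tag{4.1}
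$$
*In particular, under Assumptions 1 and 2, for every $\tau$,*
$$
\sup_{\Sigma\in\mathcal U(\mathcal F,\tau,\epsilon)}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\min\{1,\ \varepsilon_{n,p}+L/n\}. \tag{4.2}
$$
*The constants $\kappa$ and $C$ can be chosen to depend only on $K,\epsilon$ and, when Assumption 2 is used, on $d,v,r$.*

Take $\mathcal F_i$ to be all boxes of a full lattice. The box with half-widths $k_l\ge1$ has at most $3^dk_1\cdots k_d$ sites, so (4.1) gives (2.1) adaptively. Letting each site choose its own box, or enlarging the family to any geometric one, changes only the constant.

**Example 1 (General sites).** Suppose only that $v_k\le v$ for a fixed $v$. The sites may lie on a sphere, an irregular mesh or a network. Considering $k\le L^2$ and $k>L^2$ separately gives $L\log^3(ek)\le C\{k+L\log^3(eL)\}$. Hence the risk over $\mathcal U(\mathcal F,\tau,\epsilon)$ is at most
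$$
C\{\varepsilon_{n,p}+L\log^3(eL)/n\},
$$
where $C$ also depends on $v$. For $\tau(k)=k^{-\alpha}$ this is $O(n^{-2\alpha/(2\alpha+1)})$ whenever $\log p\le n^\gamma$ for a fixed $\gamma<1/(2\alpha+1)$.

**Example 2 (Sparse covariances).** Let $\mathcal F_i$ contain all subsets of $[p]$. Then $\omega_k^2\le Ck^2L$, and (3.2) is a weak-$\ell_q$ condition with $q=1/(\alpha+1)$. For $L\le n$, the bound (4.1) gives $O\{(L/n)^{1-q}\}$, the rate of Cai and Zhou (2012).

**Remark.** If $\lambda_{\min}(\Sigma)\ge\epsilon$, clip the eigenvalues to $[\epsilon,\epsilon^{-1}]$ instead. Then $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le\epsilon^{-2}\|\hat\Sigma-\Sigma\|$, so the same upper bounds hold for the precision matrix.

We next show that (4.2) cannot be improved.

**Theorem 3.** *Let the data be Gaussian and let $\tau(p)=0$. Suppose that for each $k\in[p]$ there is a set $T$ with $k/2\le|T|\le k$ that belongs to $\mathcal F_i$ for all $i\in T$. Then*
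$$
\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal U(\mathcal F,\tau,\epsilon)}\mathbb E\|\tilde\Sigma-\Sigma\|^2\ge c\min\{1,\ \varepsilon_{n,p}+L/n\}.
$$
*The bound already holds on a subclass for which one known sequence of masks satisfies the decay condition.*

The condition on $T$ holds when the families contain all boxes of a full lattice. For geometric families of this kind, Theorems 2 and 3 determine the minimax rate for all $n$ and $p$ and every $\tau$ with $\tau(p)=0$. Revealing the neighborhoods would not improve this rate.

Choosing the mask from the data is necessary, as the next result shows.

**Proposition 1.** *Consider Gaussian data on a full lattice with $d\ge2$ and $\min_lp_l\ge12n^{1/(2\alpha+d)}$, where $\alpha>0$. Let $\tau(k)=k^{-\alpha}\mathbb I\{k<p\}$. Suppose that $\mathcal F_i$ contains every connected set that contains $i$ and is cut from the lattice by a parallelepiped. Then every deterministic matrix $H$ satisfies*
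$$
\sup_{\Sigma\in\mathcal U(\mathcal F,\tau,\epsilon)}\mathbb E\|H\circ S_n-\Sigma\|^2\ge c\,n^{-2\alpha/(2\alpha+d)},
$$
*where $c$ depends only on $\alpha$ and $d$.*

This covers every fixed localization function and scaling vector. The connected sets cut by parallelepipeds form a geometric family, for which Theorem 2 gives $n^{-2\alpha/(2\alpha+1)}+L/n$.

Minimizing (3.4) is a combinatorial problem. In the plane, a convex program retains the polynomial gain.

**Theorem 4.** *On a full lattice with $d=2$, let $\mathcal F_i$ consist of all connected sets that contain $i$ and are cut from the lattice by a convex set. Suppose that Assumption 1 holds, that $\Sigma\in\mathcal U(\mathcal F,\tau,\epsilon)$ and that $k+L\le n$. Given $k$ and $\tau(k)$, the semidefinite feasibility problem (S.7), whose size is polynomial in $p$, yields an estimator $\tilde\Sigma$ such that*
$$
\|\tilde\Sigma-\Sigma\|^2\le C\log^2(ek)\{\tau^2(k)+(k+L)/n\}
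$$
*with probability at least $1-e^{-k}/p$. The constant depends only on $K$ and $\epsilon$.*

## 5. Conclusion

Under Assumption 1, the bandable rate does not require knowledge of where the large covariances are. It suffices that they lie in mutual neighborhoods from a known geometric family, however irregularly these vary across sites.

Three questions remain open. We do not know whether the factor $\log^3(ek/v)$ is needed for general VC families. We have not determined the minimax dependence on $v$ between the bandable and sparse extremes. Finally, we have no polynomial-time method that attains (4.2) for all geometric families.

## Supplementary Material

### S1. Facts on VC Classes

Let $\mathcal G$ be a family of subsets of $[p]$ with VC dimension at most $v$, where $v\ge1$. Put
$$
g(t)=v\log(1+t/v).
$$
This function is increasing and concave. It satisfies $g(t)\ge\log(1+t)$ and $g(t)\ge(\log2)\min(t,v)$.

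**(V1)** By Sauer's lemma, $|\mathcal G|\le(ep)^v$, and $\mathcal G$ has at most $e^{Cg(N)}$ traces on any $2N$ points.

**(V2)** For any probability measure $\mu$ and any $t\ge1$, the family $\mathcal G$ can be partitioned into at most $e^{Cg(t)}$ cells such that $\mu(G\triangle G')\le\min(1,v/t)$ within each cell.

For $t\le v$ one cell suffices. Otherwise use Haussler (1995): a subfamily that is $\delta$-separated under $\mu$ has at most $e(v+1)(2e/\delta)^v$ members.

**(V3)** If $\hat\mu$ is the empirical measure of $N\ge1$ independent draws from $\mu$, then
$$
\zeta=\max_{G,G'\in\mathcal G}\{\mu(G\triangle G')-2\hat\mu(G\triangle G')\}\ge0\quad\text{satisfies}\quad\mathbb E\zeta\le Cg(N)/N .
$$
To see this, use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class with at most $\Pi$ traces on $2N$ points, it states that
$$
\mathbb P\big\{\mu(D)-\hat\mu(D)>\sqrt{t\mu(D)}\text{ for some }D\text{ in the class}\big\}\le4\Pi e^{-Nt/4}.
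$$
Apply it to the symmetric differences, for which $\Pi\le e^{Cg(N)}$ by (V1). Outside this event $\zeta\le t$, and integration gives (V3).

### S2. Proof of Theorem 1

Let $\Theta=(x,y,(F_i),(G_j))$ be a measurable maximizer of $x^{\mathsf T}(M\circ Z)y$ over unit vectors and admissible sets. Put $\theta_{ij}=x_iy_jM_{ij}$, so that $\|\theta\|_F\le1$. We must bound $\mathbb E\langle Z,\theta\rangle$. Sums over $s$ run over $1,2,4,\dots$, and $\mathrm{Ent}$ denotes Shannon entropy.

**Step 1: Chaining.** Suppose that for each $s$ we have a discrete random variable $W_s$ and a bounded matrix-valued function $\hat\theta_s$ of $W_s$. We claim that
$$
\mathbb E\langle Z,\theta\rangle\le1+3\sum_s\big\{\mathrm{Ent}(W_s)/s+s\,\mathbb E\|\theta-\hat\theta_s\|_F^2\big\}. \tag{S.1}
$$
If $W$ has probability mass function $\pi$ and $\Delta$ is bounded, Jensen's inequality gives
$$
\mathbb E\big[s\langle Z,\Delta(W)\rangle-\tfrac{s^2}2\|\Delta(W)\|_F^2+\log\pi(W)\big]\le\log\sum_w\pi(w)\,\mathbb Ee^{s\langle Z,\Delta(w)\rangle-s^2\|\Delta(w)\|_F^2/2}=0 .
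$$
Apply this with $W=(W_s,W_{s/2})$ and $\Delta=\hat\theta_s-\hat\theta_{s/2}$, where $\hat\theta_{1/2}=0$ and $W_{1/2}$ is constant. Divide by $s$ and sum, using the subadditivity of entropy. If the right side of (S.1) is finite, then $\hat\theta_s\to\theta$ in $L^2$, and the claim follows.

**Step 2: Construction of $W_s$.** Put
$$
\ell=\log(ek/v),\qquad b=\sqrt{L/\ell},\qquad m=s/b .
$$
We suppress the dependence on $s$ from now on. Let $\bar x_i=x_i\mathbb I\{mx_i^2\ge v/k\}$, define $\bar y_j$ likewise, and put $\bar\theta_{ij}=\bar x_i\bar y_jM_{ij}$. We have $\sum_ssx_i^2\mathbb I\{sx_i^2<bv/k\}\le2bv/k$, and $M$ has at most $k$ ones in each row and column. Therefore
$$
\sum_ss\|\theta-\bar\theta\|_F^2\le4bv. \tag{S.2}
$$

Given $Z$, draw independent counts $a_i\sim\mathrm{Poisson}(m\bar x_i^2)$ and $\tilde a_j\sim\mathrm{Poisson}(m\bar y_j^2)$. The *first part* of $W_s$ lists the triples $(i,a_i,F_i)$ with $a_i>0$ and the triples $(j,\tilde a_j,G_j)$ with $\tilde a_j>0$.

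We describe the remaining definitions and estimates for columns. Rows are treated symmetrically throughout. Put
$$
\phi_j=\sum_i\bar x_i^2\mathbb I\{j\in F_i\},\qquad\lambda_j=m\phi_j,\qquad N_j=\sum_ia_i\mathbb I\{j\in F_i\}.
$$
When the denominators are positive, define the probability measures
$$
\mu_j(i)=\bar x_i^2\mathbb I\{j\in F_i\}/\phi_j,\qquad\hat\mu_j(i)=a_i\mathbb I\{j\in F_i\}/N_j .
$$
Both $N_j$ and $\hat\mu_j$ are determined by the first part of $W_s$. Given $\Theta$, the count $N_j$ is Poisson with mean $\lambda_j$. Given also $N_j$, the measure $\hat\mu_j$ is the empirical measure of $N_j$ independent draws from $\mu_j$.

Set
$$
U_j=s^2\bar y_j^2N_j/m,\qquad u_j=\mathbb E(U_j\mid\Theta)=s^2\bar y_j^2\phi_j .
$$
Note that $u_j=U_j\lambda_j/N_j$ when $N_j>0$. Call column $j$ *active* if $N_j\ge2$ and $U_j\ge1$.

The *second part* of $W_s$ records which columns are active. For each active column it also records:

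- the nonzero integer $q_j=\mathrm{sign}(\bar y_j)\lfloor\sqrt{U_j}\rfloor$;
- the cell containing $G_j$ in a partition of $\mathcal G_j$ given by (V2) with $\mu=\hat\mu_j$ and $t=q_j^2$.

The partition is a fixed function of $(j,\hat\mu_j,q_j)$. The second part contains the analogous records for rows. Finally, let $\hat\theta_s=\mathbb E(\bar\theta\mid W_s)$.

To sum over scales, we use the quantities
$$
\phi_j^*=\sum_ix_i^2\mathbb I\{j\in F_i\},\qquad w_j=\sqrt k\,y_j^2+\phi_j^*/\sqrt k ,
$$
which do not depend on $s$. Since $\sum_j\phi_j^*\le k$, we have $\sum_jw_j\le2\sqrt k$. Each of $u_j$, $s^2\phi_j^2/k$ and $ks^2y_j^4$ is at most $s^2w_j^2$. The sum of $t^{-1}\log(1+t^2)$ over any geometric sequence of ratio two is bounded, so
$$
\sum_j\sum_sg(s^2w_j^2)/s\le C\sqrt v\sum_jw_j\le C\sqrt{vk}. \tag{S.3}
$$

**Step 3: Entropy.** We use the bound $\mathrm{Ent}(W)\le\mathbb E\log\{1/Q(W)\}$, which holds for any nonnegative weights $Q$ of total mass at most one.

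Give each list in the first part the weight $\frac12\prod\{4p(ep)^va_i^2\}^{-1}$, the product being over its triples. By (V1), the factors sum over all possible triples to at most $\pi^2/24<1/2$. The total mass is therefore at most one. By Jensen's inequality, the row list has entropy at most
$$
\log2+CvL\sum_i\log(1+m\bar x_i^2).
$$
Substituting $t=mx_i^2$ shows that $\sum_ss^{-1}\log(1+m\bar x_i^2)\le C\ell x_i^2/b$. Indeed, only $O(\ell)$ values of $t$ lie in $[v/k,1]$, and the terms with $t>1$ are summable. Thus the first part contributes at most $C(1+vL\ell/b)$ to $\sum_s\mathrm{Ent}(W_s)/s$.

Now condition on the first part, and put
$$
\rho_j=\frac{s^2N_j(N_j-1)}{m^2k},\qquad\text{so that}\qquad\mathbb E(\rho_j\mid\Theta)=s^2\phi_j^2/k .
$$
Give the outcomes "inactive" and "active" the weights $1/(1+\rho_j)$ and $\rho_j/(1+\rho_j)$. The cost of the first is $\log(1+\rho_j)$. An active column has $N_j(N_j-1)\ge N_j^2/2$ and $N_j/m\ge(sy_j)^{-2}$, so the cost of the second is
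$$
\log(1+1/\rho_j)\le\log(1+2ks^2y_j^4).
$$
Give $q_j$ the weight $1/(4q_j^2)$, and weight the cells uniformly. These two records cost at most $Cg(U_j)$, because $1\le q_j^2\le U_j$.

By Jensen's inequality, the expected total cost of column $j$ given $\Theta$ is at most $Cg(s^2w_j^2)$. With (S.3) we obtain
$$
\sum_s\mathrm{Ent}(W_s)/s\le C(\sqrt{vk}+vL\ell/b). \tag{S.4}
$$

**Step 4: Approximation error.** When $N_j\ge2$, let $\zeta_j$ be the deviation in (V3) for $(\mathcal G_j,\mu_j,\hat\mu_j)$. Define
$$
D_j=u_j\mathbb I\{N_j\le1\}+\mathbb I\{N_j\ge2\}\big[\min(u_j,v\lambda_j/N_j)+u_j\zeta_j\mathbb I\{\tilde a_j=0\}\big].
$$
Let $D$ be the sum of these quantities over all columns and of their analogues over all rows.

Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $W_s$, and use primes for the associated quantities. The two copies share their counts, active rows and columns, integers $q_j$ and cells. We claim that
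$$
s^2\|\bar\theta-\bar\theta'\|_F^2\le C(D+D'). \tag{S.5}
$$

First consider an inactive column. It satisfies $s^2\sum_i\bar\theta_{ij}^2\le u_j\le D_j$. Indeed, either $N_j\le1$, or $U_j<1$ and hence $u_j\le\lambda_j/N_j$. The same argument applies to inactive rows and to $\bar\theta'$.

It remains to treat the entries whose row and column are both active. Write $A_{ij}=\bar x_i\mathbb I\{j\in F_i\}$ and $B_{ij}=\bar y_j\mathbb I\{i\in G_j\}$. Then
$$
\bar\theta-\bar\theta'=A\circ(B-B')+(A-A')\circ B'.
$$
For an active column,
$$
s^2\sum_iA_{ij}^2(B_{ij}-B'_{ij})^2\le2s^2\phi_j(\bar y_j-\bar y_j')^2+2u_j\,\mu_j(G_j\triangle G_j').
$$
Since $q_j=q_j'$, we have $s^2(\bar y_j-\bar y'_j)^2\le m/N_j$. The first term is therefore at most $2\lambda_j/N_j$. This equals $2u_j/U_j\le2u_j$, so the first term is at most $2D_j$.

The second term vanishes if $\tilde a_j>0$, since $G_j$ is then recorded. Otherwise, because $G_j$ and $G_j'$ lie in one cell and $q_j^2\ge U_j/4$,
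$$
u_j\,\mu_j(G_j\triangle G_j')\le2u_j\min(1,4v/U_j)+u_j\zeta_j\le8D_j .
$$
The same argument, applied to the rows of the primed copy, bounds the contribution of $(A-A')\circ B'$ by $CD'$. This proves (S.5). Consequently
$$
s^2\,\mathbb E\|\bar\theta-\hat\theta_s\|_F^2=\tfrac12s^2\,\mathbb E\|\bar\theta-\bar\theta'\|_F^2\le C\,\mathbb ED .
$$

**Step 5: Summation.** If $N\sim\mathrm{Poisson}(\lambda)$, shifting the summation index and using concavity gives
$$
\mathbb E\frac{\lambda}{N+1}\le1,\qquad\mathbb E\frac{\lambda g(N)}{N+1}\le g(\lambda).
$$
If $\lambda_j=0$, then $D_j=0$. Otherwise $u_j/\lambda_j=sb\bar y_j^2$. Given $\Theta$, the count $\tilde a_j$ is independent of the row counts. Hence (V3) yields
$$
\frac{\mathbb E(D_j\mid\Theta)}s\le by_j^2\lambda_j(1+\lambda_j)e^{-\lambda_j}+\frac{\min(u_j,2v)}s+Cb\bar y_j^2\,g(\lambda_j)e^{-my_j^2}. \tag{S.6}
$$
We sum the three terms over $s$ and $j$.

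The mean $\lambda_j$ at least doubles when $s$ doubles. The first term therefore contributes at most $Cb\sum_jy_j^2=Cb$.

The second term contributes at most $C\sqrt{vk}$, by (S.3).

The third term vanishes unless $t=my_j^2\ge v/k$. We have $\lambda_j/v\le(tk/v)\cdot\phi_j^*/(ky_j^2)$, and so
$$
g(\lambda_j)\le v\big\{\log(1+tk/v)+\phi_j^*/(ky_j^2)\big\}.
$$
Along a geometric sequence of ratio two with $t\ge v/k$, we have $\sum_te^{-t}\le C\ell$ and $\sum_te^{-t}\log(1+tk/v)\le C\ell^2$. The third term thus contributes at most
$$
Cbv\sum_j(\ell^2y_j^2+\ell\phi_j^*/k)\le Cbv\ell^2 .
$$

Inserting these bounds, (S.2) and (S.4) into (S.1) gives
$$
\mathbb E\langle Z,\theta\rangle\le C\big(\sqrt{vk}+vL\ell/b+bv\ell^2\big)\le C\big(\sqrt{vk}+v\sqrt L\,\ell^{3/2}\big).\qquad\square
$$

### S3. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Partition $\mathbb Z^d$ into cubes with $k^r$ points on each side. Every member of $\mathcal F_{i,k}$ meets at most $2^dr$ cubes. For cubes $P,Q$ that contain sites, put
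$$
Y_{PQ}=\max_{M\in\mathcal M_k}\|(M\circ Z)_{P\times Q}\|.
$$
Taking traces on a cube increases neither set sizes nor VC dimension. Apply Theorem 1 in dimension $k^{rd}$, adding dummy sites with the family $\{\emptyset\}$ if necessary. This gives
$$
\mathbb EY_{PQ}\le C\{\sqrt k+\log^2(ek)\}\le C\sqrt k .
$$
Each $Y_{PQ}$ is a 1-Lipschitz function of $Z$, and there are at most $p^2$ pairs of cubes. Gaussian concentration gives $\mathbb E\max Y_{PQ}\le C\sqrt{k+L}$.

Fix $M\in\mathcal M_k$ and unit vectors $x,y$. Let $x_{PQ}$ be the restriction of $x$ to the sites $i\in P$ for which $F_i$ meets $Q$, and define $y_{QP}$ likewise. Then $\sum_{P,Q}\|x_{PQ}\|^2\le2^dr$, and similarly for $y$. By the Cauchy–Schwarz inequality,
$$
x^{\mathsf T}(M\circ Z)y\le\sum_{P,Q}Y_{PQ}\|x_{PQ}\|\|y_{QP}\|\le2^dr\max_{P,Q}Y_{PQ}.\qquad\square
$$

**Proof of Lemma 2.** We first reduce to Gaussian data. Index all entries of $\xi_1,\dots,\xi_n$ by $a$. There are matrices $A_{ab}=A_{ba}$ such that
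$$
S_n-\Sigma=\sum_{a\ne b}A_{ab}\xi_a\xi_b+\sum_aA_{aa}(\xi_a^2-1).
$$
We use two standard facts, both valid for the $L^\beta$ norm of any seminorm.

- A symmetric off-diagonal quadratic form and its decoupled version have comparable norms, with universal constants (de la Peña and Giné, 1999, Theorem 3.1.1).
- Consider two linear forms in independent symmetric variables, with the same coefficients. If the tails of the first variables are at most $C$ times those of the second, where $C\ge1$, then the first norm is at most $C$ times the second (Ledoux and Talagrand, 1991, Lemma 4.6).

Up to constants and scaling depending on $K$, the tails of $\xi_a$ and $\xi_a^2-1$ are dominated by their Gaussian counterparts. Decouple the first sum, symmetrize, and replace the variables one sequence at a time. Treat the second sum by symmetrization and the same replacement. Each sum is then bounded by a constant times its Gaussian version.

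For Gaussian variables, the second sum is the conditional expectation of the total given $(|\xi_a|)_a$. Each Gaussian sum therefore has norm at most twice that of the total. So it suffices to treat Gaussian data.

In that case $(n-1)S_n$ is distributed as $YY^{\mathsf T}$, where $Y$ has $n-1$ independent $N(0,\Sigma)$ columns. Let $Y'$ be an independent copy, and put $V_\pm=(Y\pm Y')/\sqrt2$. These are independent copies of $Y$, and $YY^{\mathsf T}-(n-1)\Sigma$ is a conditional expectation of
$$
YY^{\mathsf T}-Y'Y'^{\mathsf T}=V_+V_-^{\mathsf T}+V_-V_+^{\mathsf T}.
$$
Adding independent $N(0,\epsilon^{-1}I-\Sigma)$ columns shows that $V_+V_-^{\mathsf T}$ is a conditional expectation of $\epsilon^{-1}Z_1Z_2^{\mathsf T}$. Here $Z_1,Z_2$ are independent standard Gaussian $p\times(n-1)$ matrices. By Jensen's inequality it remains to bound
$$
\|P\circ(Z_1Z_2^{\mathsf T})\|_{\mathcal M}=\sup_\theta\langle Z_1,\theta Z_2\rangle,
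$$
where $\theta=P\circ M\circ(xy^{\mathsf T})$ ranges over $M\in\mathcal M$ and unit vectors $x,y$.

Row $i$ of $\theta-\theta'$ is supported in a union of two members of $\mathcal F_i$. Let $\Lambda$ be the largest spectral norm of a submatrix of $Z_2$ whose rows form such a union. Then $\|(\theta-\theta')Z_2\|_F\le\Lambda\|\theta-\theta'\|_F$ and $\|\theta Z_2\|_F\le\Lambda$.

Given $Z_2$, the Sudakov–Fernique inequality and Gaussian concentration bound the $L^\beta$ norm of the supremum by
$$
\Lambda(\mathbb E\|P\circ Z\|_{\mathcal M}+C\sqrt\beta)\le\Lambda(\mathbb E\|Z\|_{\mathcal M}+C\sqrt\beta).
$$
The last step holds because $P\circ Z$ is a conditional expectation of $Z$.

There are at most $p(ep)^{2v}$ unions, and each of the submatrices has expected norm at most $\sqrt n+\sqrt{2k}$. Concentration gives $(\mathbb E\Lambda^\beta)^{1/\beta}\le C(\sqrt n+\sqrt{k+vL+\beta})$, which completes the proof. $\square$

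### S4. Proof of Theorem 2

The error of $\hat\Sigma$ never exceeds $\epsilon^{-1}$, so it suffices to consider $k\in\mathcal K$ in (4.1). By Weyl's inequality, clipping at most doubles the error.

Fix $k\in\mathcal K$ and $M\in\mathcal M_k$, and put $B=\|(J-M)\circ|\Sigma|\|$. We have
$$
\hat M-M=\hat M\circ(J-M)-M\circ(J-\hat M).
$$
By the definition (3.4),
$$
\|(\hat M-M)\circ S_n\|\le\mathrm{crit}(k,M)+\mathrm{crit}(\hat k,\hat M)\le2\,\mathrm{crit}(k,M).
$$
Let $Y_h=\|(J-M)\circ(S_n-\Sigma)\|_{(h)}$. Since $\|(J-M)\circ\Sigma\|_{(h)}\le B$ for every $h$,
$$
\|\hat M\circ S_n-\Sigma\|\le3B+2\eta_k+\|S_n-\Sigma\|_{(k)}+2\max_{h\in\mathcal K}(Y_h-\eta_h)_+ .
$$

For $h\in\mathcal K$, Theorem 1 or Lemma 1 gives $\mathbb E\|Z\|_{(h)}\le C\omega_h$. Also $h+v_hL\le C\omega_h^2\le Cn$. Lemma 2 with $\beta=\omega_h^2\ge2$ then gives $(\mathbb EY_h^\beta)^{1/\beta}\le C_0\omega_h/\sqrt n$. For $\kappa\ge eC_0$,
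$$
\mathbb E(Y_h-\eta_h)_+^2\le\eta_h^{2-\beta}\,\mathbb EY_h^\beta\le\eta_h^2e^{-\omega_h^2}\le\kappa^2he^{-h}/n ,
$$
where we used $\omega_h^2\ge h$. The sum over $h$ is at most $C/n$. Lemma 2 also gives $\mathbb E\|S_n-\Sigma\|_{(k)}^2\le C\omega_k^2/n$. This proves (4.1).

The norm of a symmetric matrix is at most its largest absolute row sum. Hence $B\le\tau(k)$ for the best mask in the definition of the class, and (4.2) follows. $\square$

### S5. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** For a unit vector $u$ and $0<\delta\le1$, let $\Sigma_u=I+\delta uu^{\mathsf T}$. The Kullback–Leibler divergence of the sample under $\Sigma_u$ from the sample under $I$ is
$$
n\{\delta-\log(1+\delta)\}/2\le n\delta^2/4 .
$$
We use Theorem 2.5 of Tsybakov (2009). If $I$ and $N\ge2$ alternatives are pairwise $c\delta$-separated, and the divergences are at most $(\log N)/10$, then the squared minimax risk is at least $c'\delta^2$.

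First let $u$ range over the coordinate vectors, with $\delta^2=c\min(1,L/n)$. These diagonal matrices belong to the class, and they give the lower bound $c\min(1,L/n)$.

Next let $k^*$ be the least $k$ with $\tau^2(k)\le k/n$. Then $\varepsilon_{n,p}\le2k^*/n$. If $k^*$ is bounded by a universal constant, the first bound suffices.

Otherwise choose $T$ as in the theorem, with $k^*/2\le|T|\le k^*$. Random selection and Hoeffding's inequality provide at least $e^{ck^*}$ vectors $u$ supported on $T$, with entries $\pm|T|^{-1/2}$ and pairwise inner products at most $1/2$ in absolute value. The matrices $\Sigma_u$ are then $\sqrt3\delta/2$-separated.

Take $\delta^2=c\min(1,k^*/n)$ with $c$ small. For $k\ge|T|$, use $F_i=T$ on $T$ and $F_i=\{i\}$ elsewhere. This mask keeps every nonzero entry. For $k<|T|$, the diagonal mask leaves absolute row sums at most
$$
\delta\le\sqrt{(k^*-1)/n}<\tau(k^*-1)\le\tau(k).
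$$
Thus all $\Sigma_u$ lie in the class, and they give the lower bound $c\min(1,k^*/n)$. The same masks serve for every matrix in both constructions. $\square$

**Proof of Proposition 1.** Let $h=\lceil n^{1/(2\alpha+d)}\rceil$ and $k=3h$. For $a\in[1,k+1)^{d-1}$ and $b\in[0,1]^{d-1}$, consider the digital segment
$$
T=\{(t,\lfloor a+tb\rfloor):t=1,\dots,k\}\subseteq Q=[2k]^d .
$$
It is connected and is cut from the lattice by a parallelepiped. As in the previous proof, $\Sigma_T=I+k^{-\alpha-1}\mathbf 1_T\mathbf 1_T^{\mathsf T}$ belongs to the class.

Let $T_1$ and $T_3$ be the first and last thirds of $T$, and let $\bar H_T$ be the average of $H$ over $T_1\times T_3$. If $\bar H_T\le1/2$ for some $T$, the bias at $\Sigma_T$ satisfies
$$
\|(J-H)\circ\Sigma_T\|\ge k^{-\alpha-1}h(1-\bar H_T)\ge k^{-\alpha}/6,
$$
and the result follows.

Otherwise $\sum_{T_1\times T_3}H_{ij}^2\ge h^2/4$ for every $T$. Choose $a$ and $b$ uniformly at random. In each coordinate, the map $(a,b)\mapsto(a+tb,a+t'b)$ has Jacobian $|t-t'|$. A given pair of sites therefore lies in $T_1\times T_3$ with probability at most $(kh)^{-(d-1)}$.

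Taking expectations gives $\sum_{i\ne j\in Q}H_{ij}^2\ge ck^{2d}$, so some row has $\sum_{j\ne i}H_{ij}^2\ge ck^d$. At $\Sigma=I$ the risk is at least $\sum_{j\ne i}H_{ij}^2/(n-1)\ge ck^d/n$, and the result follows again. $\square$

### S6. Proof of Theorem 4

**Step 1: Patterns.** We partition the pairs of sites at Euclidean distance less than $2k$ into symmetric *patterns*. Each diagonal pair is a pattern by itself.

For each integer $a\ge0$ with $2^a<2k$, put $\gamma=\min(1,k4^{-a})$. Split the directions modulo $\pi$ into $\lceil\pi/\gamma\rceil$ equal arcs. For each arc, tile the plane by $2^a\times2^a\gamma$ rectangles whose first side points along a direction in that arc. A pair at distance in $[2^a,2^{a+1})$ is classified by $a$, by the arc containing its direction, and by the rectangle containing its midpoint.

The sites of one pattern lie in a bounded dilate of its rectangle. Both sides of that rectangle are at least $1/2$, and its area is at most $k$. Hence each pattern involves at most $Ck$ sites.

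Let $F\in\mathcal F_{i,k}$. Its diameter is less than $2k$ by connectedness. Its convex hull has area at most $k$ by Pick's theorem. If two points of $F$ are at distance at least $2^a$ from $i$, the angle $\psi$ that they subtend at $i$ therefore satisfies $4^a|\sin\psi|/2\le k$.

For each $a$, the pairs in $\{i\}\times F$ thus use $O(1)$ arcs. For each arc their midpoints lie in $O(1)$ rectangles. So these pairs meet at most $R=C\log(ek)$ patterns, with $C$ universal.

**Step 2: The program.** For a pattern $E$, let $A_E$ denote $A$ with its entries outside $E$ set to zero. Put $\eta=\tau(k)+C_1\sqrt{(k+L)/n}$. Find diagonal matrices $D_E$ such that
$$
0\preceq D_E\preceq I,\qquad\sum_ED_E\preceq RI,\qquad\|(I-D_E)(S_n)_E\|\le\eta\ \text{ for all }E. \tag{S.7}
$$
There are at most $p^2$ patterns. Set $\tilde\Sigma=\sum_ED_E(S_n)_ED_E$, or $\tilde\Sigma=0$ if (S.7) is infeasible.

**Step 3: Error.** Let $M\in\mathcal M_k$ satisfy the decay condition, with neighborhoods $F_i$. Put $\Sigma^0=M\circ\Sigma$ and $N=S_n-\Sigma^0$.

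For each pattern, Jensen's inequality and the bound for a full Gaussian block give $\mathbb E\|Z_E\|\le C\sqrt k$. Apply Lemma 2 to the single mask $J_E$ with $\beta=k+3L$. Markov's inequality and a union bound show that, for large $C_1$,
$$
\max_E\|N_E\|\le\eta
$$
with probability at least $1-e^{-k}/p$. We work on this event.

Let $P_E$ be the coordinate projection onto the sites $i$ for which $\{i\}\times F_i$ meets $E$. Then $\sum_EP_E\preceq RI$ and $\Sigma_E^0=P_E\Sigma_E^0P_E$. Hence $D_E=P_E$ is feasible.

Any feasible point satisfies $\|(I-D_E)\Sigma_E^0\|\le2\eta$. It follows that $\Delta_E=\Sigma_E^0-D_E\Sigma_E^0D_E$ has norm at most $4\eta$. Since diagonal matrices commute,
$$
\tilde\Sigma-\Sigma^0=\sum_ED_EN_ED_E-\sum_EP_E\Delta_EP_E .
$$
We have $\sum_ED_E^2\preceq RI$ and $\sum_EP_E^2\preceq RI$. By the Cauchy–Schwarz inequality, the two sums have norms at most $R\eta$ and $4R\eta$. Together with $\|\Sigma^0-\Sigma\|\le\tau(k)$, this proves the theorem. $\square$
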